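\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\dimFS}{\dim_{\mathrm{FS}}}
\newcommand{\fstd}{f_{\mathrm{std}}}

\title{A Short Proof that Equidistribution Cannot Characterize\\ Normality for All Separator Enumerators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A separator enumerator $f$ uses the finite words over a $k$-letter alphabet, $k\ge 2$, as names for a dense set of points in $[0,1)$. Mayordomo associated with $f$ a finite-state dimension $\dimFS^f(x)$ and called $x$ $f$-normal when this dimension is $1$. She asked whether $f$-normality is an equidistribution property of $(k^n a_n^f(x))_{n\ge0}$, where $a_n^f(x)$ is the best approximation to $x$ from below with a name of length at most $n$. Pulari showed that no such criterion is valid for all $f$: two computable rational-valued enumerators can give a point the same best approximations while giving it dimensions $0$ and $1$.

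We give a short, self-contained proof of Pulari's theorem that uses no normal sequences. The first enumerator is ordinary base-$k$ notation. The second permutes the numerals of each length so that the compressible ones come first. The point is $k/(k+1)$.
\end{abstract}

\section{Introduction}

The finite-state dimension of an infinite sequence, defined by Dai, Lathrop, Lutz, and Mayordomo~\cite{Dai2004}, is the density of information that finite automata find in it. The sequences of dimension $1$ are exactly the normal ones~\cite{Bourke2005}, and Doty and Moser~\cite{Doty2006} expressed the dimension through the shortest inputs from which a finite-state transducer can print the prefixes of the sequence.

To obtain a finite-state version of the point-to-set principle of Lutz and Lutz~\cite{Lutz2018}, Mayordomo~\cite{Mayordomo2025} replaced base-$k$ notation by an arbitrary \emph{separator enumerator}, a map $f$ from words to $[0,1)$ with dense image. This gives a dimension $\dimFS^f$ and a notion of \emph{$f$-normality}, studied further by Calvert et al.~\cite{Calvert2025}. Since base-$k$ normality of $x$ amounts to equidistribution of $(k^nx)$ modulo $1$, she raised the following question about the best approximations $a_n^f(x)$ to $x$ from below.

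\medskip
\noindent\emph{Is $f$-normality of $x$ equivalent to an equidistribution property of $(k^na_n^f(x))_{n\ge0}$?}
\medskip

Pulari~\cite[Theorem~1]{Pulari2026} answered no, by exhibiting computable rational-valued enumerators $f_0,f_1$ and a point $x$ with $a_n^{f_0}(x)=a_n^{f_1}(x)$ for all $n$, $\dimFS^{f_0}(x)=0$, and $\dimFS^{f_1}(x)=1$. That proof, the only earlier one we know, divides a neighborhood of $x$ into infinitely many annuli and fills each with its own dense set. It names these points by prefixes of a computable normal sequence, following a partition of the word lengths into infinitely many infinite classes. Density and equality of the approximations are checked by cases, and the lower bound on the dimension rests on the Doty--Moser theorem and on the fact that normal sequences have dimension $1$.

In this paper we prove the same theorem directly from the definitions. Permuting the names of each length changes neither the image of an enumerator nor its best approximations. We therefore let $f_0$ be base-$k$ notation, and obtain $f_1$ by moving the compressible words of each length to the front. At most half of the words are compressible, so they all land in $[0,1/2)$. The point $x=k/(k+1)$ has a periodic expansion, which gives it $f_0$-dimension $0$. Its accurate $f_1$-names are long and incompressible, which gives it $f_1$-dimension $1$. The proof yields slightly more than the original statement: $f_0$ is the standard enumerator, and the best approximations agree at every point.

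The ingredients have precedents. Our counting lemma is the usual incompressibility argument of Kolmogorov complexity~\cite{LiVitanyi}, applied to a variant of the computable finite-state complexity of Calude, Salomaa, and Roblot~\cite{Calude2010}, which charges for the transducer as well as for its input. Mayordomo~\cite{Mayordomo2025} already considered re-enumerations of the base-$k$ rationals. Pulari~\cite[Lemmas~6 and~7]{Pulari2026} observed, on the way to a positive result, that relabeling by an invertible Mealy machine preserves the image and the best approximations, and our one-state transducers are like those in~\cite{Pulari2026}. Calvert et al.~\cite[Proposition~1.16 in the arXiv version]{Calvert2025} used a periodic rational as a point whose accurate standard names are long but compressible. What we add is the sorting step, which makes that point $f_1$-normal.

Section~\ref{sec:preliminaries} recalls the definitions, Section~\ref{sec:proof} contains the whole proof, and Section~\ref{sec:discussion} records two consequences of the construction.

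\section{Preliminaries}
\label{sec:preliminaries}

Fix $k\ge2$ and $\Sigma=\{0,1,\dots,k-1\}$. We write $|w|$ for the length of a word $w\in\Sigma^*$, and we take $\min\emptyset=\infty$. The definitions below are those of~\cite{Mayordomo2025,Pulari2026}. We begin with the machines that produce names.

\begin{definition}[Finite-state transducer, information content]
A \emph{finite-state transducer} (FST) $T$ consists of a finite set $Q$ of states, a start state, a transition function $Q\times\Sigma\to Q$, and an output function $Q\times\Sigma\to\Sigma^*$. Its output $T(\pi)$ on $\pi\in\Sigma^*$ is the concatenation of the words emitted as it reads $\pi$ from the start state. For $w\in\Sigma^*$, let
\[
K^T(w)=\min\{|\pi| : T(\pi)=w\}.
\]
\end{definition}

An enumerator tells us which number a name stands for.

\begin{definition}[Separator enumerator, best approximation from below]
A \emph{separator enumerator} (SE) is a map $f:\Sigma^*\to[0,1)$ whose image is dense in $[0,1)$. For $x\in[0,1)$ and $n\ge0$, let
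\[
a_n^f(x)=\max\{f(w) : |w|\le n,\ f(w)\le x\}.
\]
\end{definition}

Our enumerators send the empty word to $0$, so this maximum always exists. They are also \emph{total computable} in the strongest sense: an algorithm outputs the exact rational $f(w)$ on every input $w$. Combining transducers with enumerators gives the dimension.

\begin{definition}[Relativized finite-state dimension, $f$-normality]
For an SE $f$, an FST $T$, a point $x\in[0,1)$, and $\delta>0$, let
\[
K^{T,f}_\delta(x)=\min\{K^T(w) : |f(w)-x|<\delta\},
\qquad
\dimFS^f(x)=\inf_T\ \liminf_{\delta\to0^+}\frac{K^{T,f}_\delta(x)}{\log_k(1/\delta)}.
\]
The point $x$ is \emph{$f$-normal} when $\dimFS^f(x)=1$.
\end{definition}

The \emph{standard enumerator} is $\fstd(w_1\cdots w_n)=\sum_{t=1}^n w_tk^{-t}$. Equivalently, $\fstd(w)=j/k^n$ when exactly $j$ words precede $w$ in the lexicographic order of $\Sigma^n$.

\section{Sorting the numerals makes a rational number \texorpdfstring{$f$}{f}-normal}
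\label{sec:proof}

\subsection{A preliminary lemma}

An FST is given by a finite table, so there is a computable list $T_2,T_3,\dots$ of all FSTs, up to the names of their states. (Starting at $2$ gives the factor $1/2$ below.) Call a word $w$ \emph{compressible} if
\[
w=T_i(\pi)\quad\text{for some } i\ge2 \text{ and } \pi\in\Sigma^* \text{ with } i+|\pi|<|w|.
\]
This is decidable, since only finitely many pairs $(i,\pi)$ need to be tried.

\begin{lemma}\label{lem:count}
For every $n\ge0$, at most $k^n/2$ words of length $n$ are compressible.
\end{lemma}

\begin{proof}
For each $i$, fewer than $k^{n-i}$ words $\pi$ satisfy $|\pi|<n-i$. The number of compressible words of length $n$ is therefore at most $\sum_{i\ge2}k^{n-i}=k^n/(k(k-1))\le k^n/2$.
\end{proof}

\subsection{The two enumerators and their dimensions}

Let $f_0:=\fstd$. To define $f_1$, order each $\Sigma^n$ by listing first the compressible words and then the others, each group lexicographically. For $w\in\Sigma^n$, set
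\[
f_1(w):=j/k^n,\qquad\text{where $j$ is the number of words preceding $w$ in this order.}
\]
By Lemma~\ref{lem:count}, every compressible word has $f_1(w)<1/2$. Hence
\begin{equation}\label{eq:right}
f_1(w)\ge\tfrac12\quad\Longrightarrow\quad K^{T_i}(w)\ge|w|-i\ \text{ for all } i\ge2.
\end{equation}

We can now prove Theorem~1 of~\cite{Pulari2026}, with these maps as the witnesses.

\begin{theorem}\label{thm:main}
For every $k\ge2$, the maps $f_0$ and $f_1$ are total computable rational-valued separator enumerators, and $a_n^{f_0}(y)=a_n^{f_1}(y)$ for all $n\ge0$ and all $y\in[0,1)$. At the point $x=k/(k+1)$,
\[
\dimFS^{f_0}(x)=0\qquad\text{and}\qquad\dimFS^{f_1}(x)=1.
\]
Thus $x$ is $f_1$-normal but not $f_0$-normal.
\end{theorem}

\begin{proof}
Both maps send $\Sigma^n$ bijectively onto the grid $\{j/k^n:0\le j<k^n\}$, for every $n$. So both have dense image, and $a_n^{f_0}(y)$ and $a_n^{f_1}(y)$ are maxima of the same set; their common value is $\lfloor k^ny\rfloor/k^n$. The map $f_0$ is plainly computable, and $f_1$ is computable because compressibility is decidable.

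\medskip
\noindent\textbf{Part 1: $\dimFS^{f_0}(x)=0$.}
Let $u$ be the two-letter word with digits $k-1$ and $0$, in that order. Since $x=(k-1)k/(k^2-1)$, the base-$k$ expansion of $x$ is $0.uuu\cdots$. For $L\ge1$, let $S_L$ be the one-state FST that emits $u^L$ for each input symbol. On an input of length $m$ it prints $u^{Lm}$, and $|f_0(u^{Lm})-x|=xk^{-2Lm}<k^{-2Lm}$. Thus $K^{S_L,f_0}_\delta(x)\le m$ at $\delta=k^{-2Lm}$. Letting $m\to\infty$ gives $\dimFS^{f_0}(x)\le1/(2L)$, and $L$ is arbitrary.

\medskip
\noindent\textbf{Part 2: $\dimFS^{f_1}(x)=1$.}
The grid point $\lfloor k^nx\rfloor/k^n$ has an $f_1$-name of length $n$. So the identity transducer $I$ satisfies $K^{I,f_1}_{\delta}(x)\le n$ at $\delta=k^{-n}$, and $\dimFS^{f_1}(x)\le1$.

For the lower bound, fix an FST $T_i$ and $0<\delta\le1/6$. Let $w$ be any word with $|f_1(w)-x|<\delta$, and write $n=|w|$ and $f_1(w)=j/k^n$. Since $k+1$ does not divide $k^{n+1}$,
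\[
\delta>\left|\frac{j}{k^n}-\frac{k}{k+1}\right|
=\frac{|j(k+1)-k^{n+1}|}{(k+1)k^n}
\ge\frac{1}{(k+1)k^n}\ge k^{-n-2}.
\]
Since $x\ge2/3$, we also have $f_1(w)>1/2$, so \eqref{eq:right} gives
\[
K^{T_i}(w)\ge n-i\ge\log_k(1/\delta)-i-2.
\]
Minimizing over $w$ yields $K^{T_i,f_1}_\delta(x)\ge\log_k(1/\delta)-i-2$. Divide by $\log_k(1/\delta)$ and let $\delta\to0^+$. The lower limit is at least $1$ for every $i$, so $\dimFS^{f_1}(x)\ge1$.
\end{proof}

The negative answer to Mayordomo's question follows as in~\cite[Corollary~1]{Pulari2026}.

\begin{corollary}\label{cor:nochar}
No condition on the sequence $(k^na_n^f(x))_{n\ge0}$ alone is equivalent to $f$-normality of $x$ for every separator enumerator $f$ and every $x\in[0,1)$.
\end{corollary}

\begin{proof}
The pairs $(f_0,x)$ and $(f_1,x)$ of Theorem~\ref{thm:main} give the same sequence, which would have to both fail and satisfy the condition.
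\end{proof}

\section{Discussion and open questions}
\label{sec:discussion}

The construction in~\cite{Pulari2026} uses the point $1/2$. Ours can be moved there, or to any rational $y\in(0,1)$. Let $h$ be the increasing bijection of $[0,1)$ that sends $x=k/(k+1)$ to $y$ and is affine on each side of $x$. Then $h\circ f_0$ and $h\circ f_1$ are computable rational-valued SEs that take the same set of values on each $\Sigma^n$, so their best approximations agree. As $h$ distorts distances by a bounded factor, they give $y$ the dimensions $0$ and $1$.

The example also complements the other results of~\cite{Pulari2026}. Call an integer sequence \emph{$k$-adically equidistributed} if it is uniformly distributed modulo $k^m$ for every $m\ge1$. When $f$ is a relabeling of $\fstd$ by an invertible synchronous Mealy machine, Pulari proves that $x$ is $f$-normal exactly when $(k^na_n^f(x))_{n\ge1}$ has this property. For another enumerator, Pulari shows that the property does not imply $f$-normality~\cite[Theorems~4 and~5]{Pulari2026}. Theorem~\ref{thm:main} shows that the opposite implication can fail as well, even for a computable relabeling that is bijective on each $\Sigma^n$. Indeed, $x=k/(k+1)$ is $f_1$-normal, while for $n\ge1$ the integers $k^na_n^{f_1}(x)=\lfloor k^nx\rfloor$ alternate between the two residues $k-1$ and $k(k-1)$ modulo $k^2$.

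We compute $f_1$ by exhaustive search. This suffices for Theorem~\ref{thm:main}, which like the original statement involves no time bound, but it says nothing about the question on pushdown naming maps posed in~\cite{Pulari2026}. We also do not know whether a map that sends each $\Sigma^n$ bijectively onto its grid and satisfies~\eqref{eq:right} can be computed in polynomial time.

\end{document}
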